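\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lplus}{\Lambda_+}
\begin{document}
\title{A four-point proof that the Gaussian kernel on the circle is never positive definite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Four points on the circle}
\institute{}
\maketitle

\begin{abstract}
The Gaussian kernel can be written down on any metric space, but it need not be positive definite there. Da Costa, Mostajeran and Ortega proved that on the circle it fails to be so for every value of its parameter. We prove this theorem directly from the definition of positive definiteness, using four points, the coefficients $\pm1$ and one first derivative. The points can be given explicitly, and no smaller number of points would do. A variant of the argument extends the theorem to all closed Riemannian manifolds.
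\end{abstract}

\section{Introduction}
Data on a curved space comes with a distance $d$, and it is tempting to apply kernel methods to it by means of the Gaussian kernel $\exp(-\lambda d^2)$. These methods need the kernel to be positive definite (PD), so one would like to know which parameters $\lambda>0$ are admissible. Da Costa, Mostajeran and Ortega \cite{dmo} showed that on the circle none is.

Their proof estimates an eigenvalue of the Gram matrix of $N$ equally spaced points as $N\to\infty$. It draws on an inequality and an asymptotic expansion for partial theta functions, and on the Schur product theorem to reach small $\lambda$. As they point out, the theorem is also covered by general results of Wood \cite{wood} and Gneiting \cite{gneiting}.

The shortest existing proofs that we know of are two standard arguments of Fourier analysis. The first shows that a PD function has non-negative Fourier coefficients, and then finds a negative one by two integrations by parts and the Riemann--Lebesgue lemma. The second combines Bochner's theorem with the fact that a characteristic function which is twice differentiable at the origin is twice differentiable everywhere \cite{lukacs}. Both exploit the same defect: the Gaussian kernel is smooth at distance zero and has a corner at the antipode.

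Our contribution is to detect this classical defect in a single $4\times4$ Gram matrix. The proof needs no Fourier analysis, integral, series or auxiliary theorem, and it treats all parameters at once. The configuration, two antipodal pairs with alternating signs, is known from the study of L\'evy's Brownian field. Venet \cite[Section 4.1]{venet} uses the fact that the quadratic form of $d$ vanishes on it, and traces this back to Morozova and Chentsov. We have not seen it applied to the present theorem.

We first fix terminology and recall what is known about the Gaussian kernel. We then prove the theorem on the circle, draw its consequences for spaces containing a circle, and adapt the argument to closed manifolds.

\section{Kernels}
\begin{definition}\label{pd}
Let $X$ be a set and $k:X\times X\to\R$ a symmetric function, called a kernel. The Gram matrix of points $x_1,\dots,x_N\in X$ is $K=\big(k(x_i,x_j)\big)_{i,j}$. The kernel is PD if
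$$c^TKc=\sum_{i,j=1}^N c_ic_jk(x_i,x_j)\geq0$$
for every finite list of points and every $c\in\R^N$.
\end{definition}
Thus one Gram matrix with a negative eigenvalue shows that $k$ is not PD. Our proof on the circle uses nothing else about kernels.

\section{The Gaussian kernel}
Let $(X,d)$ be a metric space. The Gaussian kernel with parameter $\lambda>0$ is
$$k(x,y):=f(d(x,y)),\qquad\text{where } f(s):=e^{-\lambda s^2}\text{ for } s\in\R.$$
Following \cite{dmo}, we denote by $\Lplus(X)$ the set of those $\lambda>0$ for which it is PD.

The following results give context. Schoenberg \cite{schoenberg} proved that $\Lplus(X)=(0,\infty)$ exactly when $X$ admits a distance-preserving map into a Hilbert space. Among complete Riemannian manifolds, only Euclidean spaces do \cite{feragen}, \cite{jayasumana}. At the other extreme, $\Lplus(X)$ is empty for closed manifolds that are not simply connected \cite{sli} and for compact symmetric spaces \cite{dmos}. Both of these last results are deduced from the case of the circle, to which we now turn.

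\section{The Gaussian kernel on the circle}
\begin{theorem}[Da Costa, Mostajeran and Ortega \cite{dmo}]\label{circle}
Let $S^1=\R/2\pi\Z$ carry the arc-length distance. Then $\Lplus(S^1)=\varnothing$.
\end{theorem}
\begin{proof}
Fix $\lambda>0$. For $0<t<\pi$, the points $0,\ t,\ \pi,\ \pi+t$ have Gram matrix
$$
K=\begingroup\setlength\arraycolsep{6pt}
\begin{bmatrix}
1 & f(t) & f(\pi) & f(\pi-t)\\
f(t) & 1 & f(\pi-t) & f(\pi)\\
f(\pi) & f(\pi-t) & 1 & f(t)\\
f(\pi-t) & f(\pi) & f(t) & 1
\end{bmatrix}.\endgroup
$$
The vector $(1,-1,1,-1)^T$ is an eigenvector of $K$, with eigenvalue
$$w(t)=1-f(t)+f(\pi)-f(\pi-t).$$
This formula defines a smooth function on $\R$, and
$$w(0)=0,\qquad w'(0)=f'(\pi)-f'(0)=-2\pi\lambda e^{-\lambda\pi^2}<0.$$
So $w(t)<0$ for all small $t>0$, and the kernel is not PD.\qed
\end{proof}

The proof of the theorem is complete. The rest of this section records what else the argument gives.

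\begin{remark}\label{explicit}
One may take $t=e^{-\lambda\pi^2}\in(0,1)$. For this value, two applications of $e^u\geq1+u$ give
$$w(t)=\big(1-e^{-\lambda t^2}\big)-t\big(e^{\lambda t(2\pi-t)}-1\big)\leq\lambda t^2(1-2\pi+t)<-4\lambda e^{-2\lambda\pi^2}.$$
\end{remark}

\begin{remark}
Four points are needed. Any three points of a metric space can be placed in the Euclidean plane with the same mutual distances, and there the Gaussian kernel is PD. The same observation is made in \cite[Proposition 1]{zli}, which gives four-point counterexamples for Mat\'ern kernels with large length-scale on positive definite matrices.
\end{remark}

As in \cite{dmo}, the theorem passes to any space that contains a circle. Write $r\cdot S^1$ for the circle with all distances multiplied by $r>0$.

\begin{corollary}[\cite{dmo}]
If there is a distance-preserving map $r\cdot S^1\to X$ for some $r>0$, then $\Lplus(X)=\varnothing$. This applies to spheres, real projective spaces and real Grassmannians of positive dimension, with their usual geodesic distances.
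\end{corollary}
\begin{proof}
Given $\lambda$, choose the four points above for the parameter $\lambda r^2$. Their images in $X$ have the same Gram matrix for the parameter $\lambda$.

On a sphere, use a great circle. On the Grassmannian of $m$-planes in $\R^n$, $1\leq m<n$, the distance is the Euclidean norm of the vector of principal angles. Two planes of the family
$$\operatorname{span}(e_1\cos\theta+e_{m+1}\sin\theta,\ e_2,\dots,e_m),\qquad\theta\in\R/\pi\Z,$$
have at most one non-zero principal angle, equal to the distance between their parameters in $\R/\pi\Z$. So this family is a copy of $\frac12\cdot S^1$. Projective spaces are the case $m=1$.\qed
\end{proof}

It is suggested in \cite{dmo} that every compact Riemannian manifold might contain such a circle, which would determine $\Lplus$ for all of them. We can determine $\Lplus$ without looking for a circle, by letting a farthest point play the role of the antipode. To our knowledge, the following statement was not previously known in this generality. It contains the results of \cite{sli} and \cite{dmos} quoted above.

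\begin{theorem}\label{closed}
Let $X$ be a compact connected Riemannian manifold without boundary, of dimension at least one, with its geodesic distance. Then $\Lplus(X)=\varnothing$. More precisely, for each $\lambda>0$ some four points of $X$ have a Gram matrix with a negative eigenvalue.
\end{theorem}
\begin{proof}
Fix $\lambda>0$ and $q\in X$. Let $p$ be a point farthest from $q$, and put $D=d(p,q)>0$. By the Hopf--Rinow theorem there is a unit-speed geodesic $\gamma:\R\to X$ with $\gamma(0)=p$ and $\gamma(D)=q$. Take $t\in(0,D)$ small enough that $\gamma$ is minimising on $[-t,t]$. We have $d(\gamma(t),q)=D-t$ and, by the choice of $p$, $d(\gamma(-t),q)\leq D$. Since $f$ is strictly decreasing on $[0,\infty)$,
$$b:=k(\gamma(-t),q)-2k(p,q)+k(\gamma(t),q)\geq f(D-t)-f(D)>0,$$
and so $b^2\geq f'(D)^2t^2+O(t^3)$ as $t\to0$. Let $K$ be the Gram matrix of $\gamma(-t),\ p,\ \gamma(t),\ q$, and let $c=(1,-2,1,-b)^T$. Then
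$$c^TKc=\big(6-8f(t)+2f(2t)\big)-2b^2+b^2.$$
The bracket is $O(t^4)$, because $f(s)=1-\lambda s^2+O(s^4)$. Hence
$$c^TKc\leq-f'(D)^2t^2+O(t^3).$$
As $f'(D)\neq0$, this is negative for small $t>0$.\qed
\end{proof}

\section{Discussion}
With equally spaced points on the circle, as in \cite{dmo} and \cite{sli}, the number of points needed to produce a negative eigenvalue tends to infinity with $\lambda$. The proof of Theorem \ref{circle} shows that this comes from the equal spacing. Four points suffice for every $\lambda$, provided they form two close pairs on opposite sides of the circle. By Theorem \ref{closed}, limiting the sample size to any number greater than three cannot guarantee a positive semi-definite Gram matrix on any closed manifold. A guarantee of the kind sought by Feragen and Hauberg \cite{open} has to take into account where the points lie.

On the other hand, both the spacing and the bound in Remark \ref{explicit} are exponentially small in $\lambda$. Our results are therefore consistent with the experience, reported in \cite{open}, that on a given data set the Gaussian kernel often has a positive semi-definite Gram matrix for a wide range of parameters.

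\end{document}
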